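\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\title{Holding the Gap Open: One Mismatched Pair Can Trap\\ the Contrastive Loss at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how wide the \emph{modality gap} can be at a local minimum of the CLIP loss. Our setting is the full-batch loss at a fixed temperature $\tau$, with every embedding a free unit vector in $\mathbb R^d$. For $d\ge8$ and $\tau\le c/d$, we construct spurious local minima at which the modalities occupy narrow antipodal cones. Their centers are $2-O(\tau d)$ apart, out of a possible $2$. The example has exponentially many pairs in $d$, of which \emph{exactly one} is mismatched, and gradient flow preserves the gap forever from an open set of initializations. Both the dependence on $\tau d$ and the number of mismatches are optimal. For $d\ge3$ and any $N\ge2$ pairs, every local minimum has gap at most $2-\Omega(\min\{1,\tau d\})$, and also $O((\tau d)^{-1/2}+d^{-1/2})$. Every critical point with gap at least $1.9$ has a mismatched pair.
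\end{abstract}

\section{Introduction}

Contrastive models such as CLIP \cite{clip} are trained to place an image near its caption on a common sphere. Liang, Zhang, Kwon, Yeung and Zou \cite{liang} found that images and captions nevertheless end up in separate regions. They explained this \emph{modality gap} in two stages: random encoders start in different narrow cones, and the contrastive loss then keeps the cones apart.

Their theorems concern the first stage. The evidence for the second is experimental. When they shifted the modalities along the gap at low temperature, the loss had a minimum at a nonzero gap and another in a back-to-back position. A simulation with six pairs, two of them mismatched, reproduced the repulsion. It vanished when the temperature was raised or the mismatch was removed. They left open how far mismatch can shape the loss landscape.

These landscape probes vary a single parameter, whereas training can move each embedding separately. A mismatched pair might simply be repaired, after which the gap might close. We ask how much of the phenomenon survives when \emph{all} embeddings are free. For the full-batch loss at fixed temperature, we make the \textbf{following contributions}:
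\begin{enumerate}
\item For $d\ge8$, $\tau\le c/d$ and a suitable number $N=e^{\Theta(d)}$ of pairs, we prove that there are back-to-back local minima with gap $2-O(\tau d)$ and a single mismatched pair (Theorem~\ref{thm:trap}). To our knowledge, this is the first proof that the CLIP loss with free embeddings has local minima with separated modalities, which Shi et al.\ \cite{shi} proposed on experimental grounds.
\item We bound the gap at every local minimum, for all $d\ge3$ and $N\ge2$ (Theorem~\ref{thm:limit}). The bound on the deficit from $2$ matches the example up to absolute constants, so the relevant temperature scale is $1/d$.
\item We show that a configuration with a gap and no mismatch is not a critical point, provided that the gap is at least $1.9$ or each pair's loss is below the retrieval margin (Theorem~\ref{thm:clean}).
\end{enumerate}

\section{One Mismatched Pair Can Preserve The Modality Gap}

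\subsection{Background: contrastive loss}

A \emph{configuration} consists of $N\ge2$ pairs $(x_i,y_i)$ of unit vectors in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $S_{ij}=x_i\cdot y_j$ and $\beta=1/\tau$, and set
\[
P_{ij}=\frac{e^{\beta S_{ij}}}{\sum_k e^{\beta S_{ik}}},\qquad
Q_{ij}=\frac{e^{\beta S_{ij}}}{\sum_k e^{\beta S_{kj}}},\qquad
\ell_i=-\log P_{ii}-\log Q_{ii},\qquad F=\sum_i\ell_i .
\]
The CLIP loss is $F/(2N)$. Critical points and local minima refer to the product of all $2N$ spheres. Local minima are not required to be strict, since $F$ is invariant under rotations.

As in \cite{liang}, the gap is the distance $\Delta=|\bar x-\bar y|\in[0,2]$ between the means of the two modalities. Pair $i$ is \emph{mismatched} if $S_{ij}\ge S_{ii}$ or $S_{ji}\ge S_{ii}$ for some $j\ne i$, and \emph{matched} otherwise. Mismatch is a property of the configuration. The data contain no conflicting labels.

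\subsection{A trap in the back-to-back position}

\paragraph{Design} Put the image of one pair at the north pole and its caption at the south pole. Put the other images on a small sphere of latitude around the north pole, with each caption at the mirror point in the south. The polar pair is mismatched. Its loss falls when the two cones narrow, while the other pairs need room to be told apart. We minimize $F$ subject only to the polar pair remaining nearly antipodal, and prove that this constraint is inactive.

\begin{theorem}[One mismatched pair suffices]\label{thm:trap}
There are absolute constants $c_0,C,A_0>0$ with the following property. Let $d\ge8$, let $A\ge A_0$ be an integer, put $\kappa=dA^2\log A$, and let $0<\tau\le c_0/\kappa$. Then there are an $N$ with $A^{d-2}<N-1\le(3A)^{d-2}$ and a nonempty open set $\mathcal U$ of configurations of $N$ pairs such that:
\begin{enumerate}
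\item[(i)] $\mathcal U$ contains a local minimum of $F$. A continuous path that starts in $\mathcal U$, and along which $F$ is nonincreasing, stays in $\mathcal U$.
\item[(ii)] Every configuration in $\mathcal U$ has exactly one mismatched pair. All other pairs have $\ell_j\le2/\sqrt{N-1}$.
\item[(iii)] For every configuration in $\mathcal U$ there is a unit vector $u$ with $x_j\cdot u\ge1-C\tau\kappa$ and $y_j\cdot u\le-1+C\tau\kappa$ for all $j$. Hence $\Delta\ge2-2C\tau\kappa$.
\item[(iv)] On $\mathcal U$ we have $2\le F\le C\kappa$. The global minimum of $F$ is at most $1$.
\end{enumerate}
\end{theorem}

\paragraph{Results} For fixed $A$ we obtain $N=e^{\Theta(d)}$ and $\Delta=2-O(\tau d)$. The CLIP loss is $O(d/N)$ and the retrieval accuracy is at least $1-1/N$. By these measures training has succeeded, yet gradient flow never closes the gap. At fixed $d$ and $A$, the trapped gap tends to $2$ as $\tau\to0$.

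\paragraph{Why the pair cannot escape} The polar pair is hemmed in by the others, but they might rearrange to let it through. Excluding this directly would require structural knowledge of optimal spherical codes in high dimension. We use a comparison instead. Suppose that the polar pair has moved a fixed distance on the scale of the logits. Then the other pairs must have unequal radii, or must avoid the side toward which it moved. We construct one randomized map that exploits both possibilities. It fits these pairs into narrower cones and, apart from negligible terms, increases none of their pairwise interactions in expectation (Lemma~\ref{lem:compress}). The narrower cones give a smaller loss.

\section{Limits On The Gap That The Loss Can Preserve}

\paragraph{Temperature and dimension limit the gap.} The next result makes no assumption on the number of pairs or on the shape of the configuration.

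\begin{theorem}[The gap at any local minimum]\label{thm:limit}
Let $d\ge3$, $N\ge2$, $\tau>0$ and $\vartheta=\tau(d-2)$. Every local minimum of $F$ satisfies
\[
\Delta\le2-\frac{\vartheta}{96+2\vartheta}
\qquad\text{and}\qquad
\frac{\Delta^2}{4}\le\frac{|\bar x|^2+|\bar y|^2}{2}\le\frac1\vartheta+\min\Big\{\frac1N,\frac2d\Big\}.
\]
\end{theorem}

The quantity $|\bar x|^2$ is the average cosine similarity between images, with self-pairs included. The second bound therefore limits the cone effect as well. Combining the first bound with Theorem~\ref{thm:trap} for $A=\lceil A_0\rceil$, and using $\Delta\ge0$ when $\tau>c_0/\kappa$, gives a two-sided estimate.

\begin{corollary}[The widest trapped gap]
Let $\Delta_*(d,\tau)$ be the supremum of $\Delta$ over all $N\ge2$ and all local minima of $F$. There are absolute constants $c,C>0$ such that, for all $d\ge8$ and $\tau>0$,
\[
c\min\{1,\tau d\}\le2-\Delta_*(d,\tau)\le C\min\{1,\tau d\}.
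\]
\end{corollary}

\paragraph{A wide gap needs a mismatch.} Consider the \emph{closing direction} $\dot x_i=y_i-S_{ii}x_i$, $\dot y_i=x_i-S_{ii}y_i$, which moves each embedding toward its own partner.

\begin{theorem}[Descent without mismatch]\label{thm:clean}
Suppose that no pair is mismatched, so that the margin $\mu=\min_{i\ne j}(\min\{S_{ii},S_{jj}\}-S_{ij})$ is positive. Suppose also that $x_i\ne y_i$ for some $i$. Then $F$ has a strictly negative derivative in the closing direction under any one of the following conditions:
\[
\text{(a) }\max_i\ell_i<\mu,\qquad\text{(b) }\max_iS_{ii}\le1/3,\qquad\text{(c) }\Delta\ge1.9.
\]
\end{theorem}

Since $\ell_i<2Ne^{-\mu/\tau}$, condition (a) holds when $\tau\le\mu/\log(2N/\mu)$. By (c), the one mismatched pair in Theorem~\ref{thm:trap} cannot be dispensed with when $\tau\kappa$ is small.

\section{Related Work}

\paragraph{Local Minima and the Modality Gap} The closest works are the shift and simulation experiments of Liang et al.\ \cite{liang} and the experiments of Shi et al.\ \cite{shi}, who attribute the gap to local minima. Mager, Nassar and Hansen \cite{mager} argue that an irreducible ranking error rewards compressing the similarities at low temperature. The same force narrows our cones. They assume that the error cannot be removed, whereas we prove that it can persist with free embeddings.

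\paragraph{Training Dynamics} Yaras et al.\ \cite{yaras} constrain the modalities to parallel hyperplanes. With a learned temperature and a positive margin, they prove an $\Omega(1/\log^2t)$ lower bound on the gap at time $t$. They also show that mismatch can enlarge the gap at initialization. Chowers et al.\ \cite{chowers} obtain a persistent gap assuming a direction in which each modality is constant, and softmax matrices that remain doubly stochastic. Theorem~\ref{thm:trap} gives a bound that does not decay in time, holds on an open set, and assumes only that the loss does not increase. Our comparison configurations add a polar pair to the parallel configurations of \cite{lee,yaras}.

\paragraph{Optimal Contrastive Representations} Aligned global optima are known in the large-batch limit \cite{wang} and in the simplex regime \cite{lu}. Bangachev et al.\ \cite{bangachev} study configurations whose loss vanishes as $\tau\to0$, including ones with a gap. Cai et al.\ \cite{cai} study separation through population energies. The proof of Theorem~\ref{thm:limit} borrows two devices from low-rank semidefinite programming: averaging the Hessian over random tangent directions \cite{mei}, and perturbing into an unused dimension \cite{journee}.

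\section{Discussion}

Mismatch and low temperature can hold the modalities apart in the full landscape, as the experiments of \cite{liang} suggest. One mismatched pair is enough, but a nearly maximal gap requires a temperature that is small compared with $1/d$. For $d=512$, $\tau=1/100$ and $N=5000$, Theorem~\ref{thm:limit} gives $\Delta<0.89$ and $(|\bar x|^2+|\bar y|^2)/2<0.2$ at every local minimum. This excludes narrow cones at CLIP's parameters, although it does not exclude the observed gap of $0.82$.

Our results concern free embeddings, a full batch and a fixed temperature. In Theorem~\ref{thm:trap} the constants are not optimized, and $N$ is chosen by a pigeonhole argument and may depend on $\tau$. We do not show that random initialization reaches the trap. Whether polynomially many pairs can produce one remains open.

\begin{thebibliography}{99}\small
\bibitem{bangachev} K.~Bangachev, G.~Bresler, I.~Noman, and Y.~Polyanskiy. Global minimizers of sigmoid contrastive loss. In \emph{NeurIPS}, 2025.
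\bibitem{cai} Y.~Cai, Z.~Zhang, Y.~Liu, and J.~Q. Shi. The geometric mechanics of contrastive representation learning: Alignment potentials, entropic dispersion, and cross-modal divergence. arXiv:2601.19597, 2026.
\bibitem{chowers} R.~Chowers, O.~Naparstek, U.~Barzelay, and Y.~Weiss. Is the modality gap a bug or a feature? A robustness perspective. arXiv:2603.29080, 2026.
\bibitem{journee} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.}, 2010.
\bibitem{lee} C.~Lee, J.~Chang, and J.~Sohn. Analysis of using sigmoid loss for contrastive learning. arXiv:2402.12613, 2024.
\bibitem{liang} W.~Liang, Y.~Zhang, Y.~Kwon, S.~Yeung, and J.~Zou. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. In \emph{NeurIPS}, 2022.
\bibitem{lu} J.~Lu and S.~Steinerberger. Neural collapse under cross-entropy loss. \emph{Appl. Comput. Harmon. Anal.}, 2022.
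\bibitem{mager} F.~Mager, H.~Nassar, and L.~K. Hansen. On the modality gap and the contrastive loss in multi-modal representation learning. arXiv:2607.10698, 2026.
\bibitem{mei} S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In \emph{COLT}, 2017.
\bibitem{clip} A.~Radford et al. Learning transferable visual models from natural language supervision. In \emph{ICML}, 2021.
\bibitem{shi} P.~Shi, M.~C. Welle, M.~Bj\"orkman, and D.~Kragic. Towards understanding the modality gap in CLIP. In \emph{ICLR Workshop on Multimodal Representation Learning}, 2023.
\bibitem{wang} T.~Wang and P.~Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In \emph{ICML}, 2020.
\bibitem{yaras} C.~Yaras, S.~Chen, P.~Wang, and Q.~Qu. Explaining and mitigating the modality gap in contrastive multimodal learning. In \emph{CPAL}, 2025.
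\end{thebibliography}

\appendix
\section{Proofs}

Notation introduced in a subsection is local to it, unless stated otherwise.

\subsection{Proof of Theorem~\ref{thm:trap}}

The letters $c,C$ denote positive absolute constants that may change from line to line. They do not depend on $c_0$ or $A_0$, which we take sufficiently small and sufficiently large, respectively.

Index the pairs by $0,\dots,M$, so that $N=M+1$. Put $R^2=\beta/2$ and
\[
z_i=\tfrac R2(x_i+y_i),\qquad m_i=\tfrac R2(x_i-y_i),\qquad r_i=|z_i|,\qquad u_i=r_i^2 .
\]
The unit norm conditions are equivalent to $z_i\perp m_i$ and $|m_i|^2=R^2-u_i$. Adding a constant to all logits changes nothing, so we use the logits
\[
s_{ij}=\beta(1+S_{ij})=R^2|x_i+y_j|^2=|z_i+z_j+m_i-m_j|^2 .
\]
Then $s_{ii}=4u_i$. With $D_{ij}=|z_i-z_j|^2-|m_i-m_j|^2$, we have
\begin{equation}\label{eq:sym}
\bar s_{ij}:=\tfrac12(s_{ij}+s_{ji})=|z_i+z_j|^2+|m_i-m_j|^2=2u_i+2u_j-D_{ij}.
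\end{equation}
Let $\Theta(u)=2R^2-2R\sqrt{R^2-u}$. This function is convex, with $\Theta'\ge1$ and $u\le\Theta(u)\le2u$.

\begin{lemma}[Comparison configurations]\label{lem:ring}
Let $\nu,\theta_1,\dots,\theta_M$ be unit vectors with $\theta_j\perp\nu$, and let $\log M\le\varrho\le R^2$. There is a configuration with $r_0=0$ and
\[
F\le2\sum_{i\ne j}e^{-\varrho|\theta_i-\theta_j|^2}+2\Theta(\varrho)+2\log M+4 .
\]
\end{lemma}

\begin{proof}
Take $z_0=0$, $m_0=R\nu$, $z_j=\sqrt\varrho\,\theta_j$ and $m_j=\sqrt{R^2-\varrho}\,\nu$. For $i,j\ge1$ we have $s_{ij}-s_{ii}=-\varrho|\theta_i-\theta_j|^2$ and $s_{0j}=s_{j0}=\Theta(\varrho)\le s_{jj}-2\varrho$. Bound $\ell_1,\dots,\ell_M$ using $\log(1+x)\le x$. The terms involving pair $0$ contribute at most $2Me^{-2\varrho}\le2$. Finally, $\ell_0=2\log(1+Me^{\Theta(\varrho)})$.
\end{proof}

\paragraph{Choosing the number of pairs.} Let $f(M)$ be the minimum of $F$ over the compact set $\{r_0\le1\}$. Deleting a pair $j\ge1$ lowers $F$ by exactly $\ell_j-\sum_{i\ne j}\log[(1-P_{ij})(1-Q_{ji})]$. Hence $f$ is nondecreasing, and on $\{r_0\le1\}$,
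\begin{equation}\label{eq:delete}
\ell_j+P_{0j}+Q_{j0}\le F-f(M-1)\qquad(j\ge1).
\end{equation}

A cap of Euclidean radius $\epsilon\le1$ has normalized measure at most $\epsilon^{d-2}/2$ on $\mathbb S^{d-2}$. With $M_*=(3A)^{d-2}$, a maximal $1/(3A)$-separated subset of $\mathbb S^{d-2}$ therefore has at least $2M_*$ points. Apply Lemma~\ref{lem:ring} to $M_*$ of them, with $\varrho=18A^2\log M_*\le R^2$. This gives $f(M_*)\le C\kappa$. Since
\[
\sum_{A^{d-2}<M\le M_*}\frac1M\ge(d-2)\log3-\log2\ge\frac d2,
\]
some $M$ in this range has $f(M)-f(M-1)\le C\kappa/(dM)\le A^3/M$. Fix this $M$ and note that $M\ge A^6$. Define
\[
\mathcal K=\{r_0\le1,\ F\le f(M)+A^3/M\},\qquad
\mathcal U=\{r_0<1,\ F<f(M)+A^3/M\}.
\]
The main task is to show that $\mathcal K$ does not meet $\{r_0=1\}$. For a configuration in $\mathcal K$, put
\[
T=\max_{j\ge1}\bar s_{0j},\qquad w_{ij}=e^{-D_{ij}}\cosh(2u_i-2u_j),\qquad E=\sum_{i,j\ge1,\ i\ne j}w_{ij}.
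\]

\begin{lemma}[Structure of near-minimizers]\label{lem:structure}
On $\mathcal K$ we have $\ell_j\le2M^{-1/2}$ for $j\ge1$, and
\begin{equation}\label{eq:lower}
F\ge2E+2T+2\log M-6\log A-26 .
\end{equation}
Moreover, $T=\Theta(H^2)$ for a number $H>0$ with
\begin{equation}\label{eq:scales}
A\log M\le H^2\le T\le Cc_0R^2,\qquad cH\le r_j\le CH,\qquad r_j\le3r_i\qquad(i,j\ge1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:delete}, each of $\ell_j,P_{0j},Q_{j0}$ is at most $\lambda:=2A^3/M\le2M^{-1/2}$. For $j\ge1$, the sums $\sum_{k\ne j}e^{s_{jk}-s_{jj}}$ and $\sum_{k\ne j}e^{s_{kj}-s_{jj}}$ are thus at most $e^\lambda-1\le2\lambda$. Using $\log(1+x)\ge x-x^2/2$, the arithmetic--geometric mean inequality and \eqref{eq:sym}, we get
\[
\sum_{j\ge1}\ell_j\ge2\sum_{j,k\ge1,\ j\ne k}e^{\bar s_{jk}-s_{jj}}-4M\lambda^2\ge2E-16 .
\]
For every $j\ge1$ we also have
\[
\ell_0=2\bar s_{0j}-2s_{00}-\log P_{0j}-\log Q_{j0}\ge2\bar s_{0j}-8+2\log(1/\lambda).
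\]
Together these prove \eqref{eq:lower}. They also give $T\le C\kappa\le Cc_0R^2$, so $H$ exists and $T/2\le H^2\le T$.

The bound on the two sums gives, for $i\ge1$ and every $j\ne i$,
\[
\bar s_{ij}\le4u_i+\log(2\lambda)\le4u_i-\tfrac13\log M .
\]
For distinct $i,j\ge1$, equation \eqref{eq:sym} then yields $|z_i+z_j|\le2r_i$, so $r_j\le3r_i$. It also yields $|z_i-z_j|^2\ge D_{ij}\ge\frac13\log M$. Let $r_*=\max_{j\ge1}r_j$. Comparing volumes of balls in $\mathbb R^d$,
\[
1+\frac{2r_*}{\sqrt{(\log M)/3}}\ge M^{1/d}\ge A^{3/4},
\]
so $r_*^2\ge cA^{3/2}\log M$. Finally, $(r_*-1)^2\le T\le4r_*^2$, and \eqref{eq:scales} follows.
\end{proof}

For two indices $i,j\ge1$, write $\delta a=a_j-a_i$ for any indexed quantity $a$. Let $\Psi(x)=\min\{x^2,|x|\}$. We use the elementary inequalities
\[
\log\cosh x\le\Psi(x)\le\log\cosh2x,\qquad
\Psi(x+y)\le4\Psi(x)+4\Psi(y),\qquad
\Psi(ax)\le\max\{a,a^2\}\Psi(x)\quad(a>0).
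\]
The next lemma replaces each pair by a direction in a common hyperplane and a number that encodes its radius.

\begin{lemma}[Reduction to a hyperplane]\label{lem:flat}
Take a configuration in $\mathcal K$ with $r_0=1$, and let $\nu=m_0/|m_0|$. Put $t=1/\Theta'(H^2)\in[\frac12,1]$, and define $v_j$ for $j\ge1$ by
\begin{equation}\label{eq:v}
H^2+tv_j=H^3/r_j .
\end{equation}
There are unit vectors $\theta_j\perp\nu$ such that the numbers
\[
\phi_j=H\,z_0\cdot\theta_j,\qquad\gamma_j=v_j-\phi_j,\qquad\rho_j=r_j\Big(1+\frac{\gamma_j}{8H^2}\Big)
\]
satisfy $\gamma_j\ge0$ and, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:w}
\log w_{ij}\ge-\rho_i\rho_j|\delta\theta|^2+c_1\Psi(\delta v).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega_j=z_j/r_j$, $n_j=m_j/|m_j|$ and $\alpha_j=|n_j-\nu|$. By \eqref{eq:scales}, every $|m_j|^2$ is at least $R^2/2$. Thus $R^2\alpha_j^2/2\le|m_0-m_j|^2\le T$, which gives $\alpha_j^2\le1/16$. Write
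\[
\omega_j=\cos a_j\,\theta_j+\sin a_j\,\nu,\qquad|a_j|<\pi/2,
\]
with $\theta_j\perp\nu$ a unit vector. Since $\omega_j\perp n_j$, we have $\sin a_j=(\nu-n_j)\cdot\omega_j$, and so $|\sin a_j|\le\alpha_j$.

[Step 1] We bound $\gamma_j$ from below. Expanding \eqref{eq:sym} gives
\[
T\ge\bar s_{0j}=2R^2-2|m_0||m_j|+|m_0||m_j|\alpha_j^2+2z_0\cdot z_j
\ge\Theta(r_j^2)+\tfrac12R^2\alpha_j^2+2z_0\cdot z_j .
\]
Convexity of $r\mapsto\Theta(r^2)$ gives $\Theta(r_j^2)\ge T+(2H/t)(r_j-H)$. Substituting and multiplying by $H/(2r_j)$, we obtain $v_j\ge Hz_0\cdot\omega_j+cR^2\alpha_j^2$. Since $z_0\perp\nu$, we have $|\phi_j-Hz_0\cdot\omega_j|\le H(1-\cos a_j)\le H\alpha_j^2$. For small $c_0$ it follows that
\begin{equation}\label{eq:slack}
\gamma_j\ge(cR^2-H)\alpha_j^2\ge64H^2\alpha_j^2 .
\end{equation}

[Step 2] We bound $D_{ij}$ from above. Assume $\alpha_i\le\alpha_j$. We have
\[
|\delta\omega|^2=2-2\cos(\delta a)+\cos a_i\cos a_j|\delta\theta|^2\le(\delta a)^2+|\delta\theta|^2,
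\]
and $|\delta a|\le2|\delta\sin a|\le2\alpha_i|\delta\omega|+2|\delta n|$. Rearranging gives
\[
|\delta\omega|^2\le(1+16\alpha_i^2)|\delta\theta|^2+16|\delta n|^2 .
\]
Also $|\delta m|^2\ge\frac12R^2|\delta n|^2\ge16r_ir_j|\delta n|^2$. By \eqref{eq:slack}, $r_ir_j(1+16\alpha_i^2)\le\rho_i\rho_j$. Therefore
\[
D_{ij}=(\delta r)^2+r_ir_j|\delta\omega|^2-|\delta m|^2\le(\delta r)^2+\rho_i\rho_j|\delta\theta|^2 .
\]
Since $\delta u=(r_i+r_j)\delta r$, $|\delta r|\le(r_i+r_j)/2$ and $r_i+r_j\ge2$, we have $(\delta r)^2\le\Psi(\delta u)/2$. Hence $\log\cosh(2\delta u)-(\delta r)^2\ge\Psi(\delta u)/2$. Finally, $|\delta v|\le C|\delta u|$ by \eqref{eq:scales} and \eqref{eq:v}. This proves \eqref{eq:w}.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
In the setting of Lemma~\ref{lem:flat}, let $\varrho=H^2-4\log A$. There are unit vectors $\theta_j'\perp\nu$ with $\sum_{i\ne j}e^{-\varrho|\theta'_i-\theta'_j|^2}\le E+1$.
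\end{lemma}

\begin{proof}
Put $\sigma=(\log A)^2$ and $\eta=\min\{1/8,c_1/36\}$. On $\mathbb R^2$ define
\[
Z(v,\phi)=\sigma+2|v|+|\phi|,\qquad k(v,\phi)=\frac{\phi-2v}{Z(v,\phi)} .
\]
The function $k$ is continuous and piecewise smooth on every line parallel to an axis, with
\begin{equation}\label{eq:k}
|k|\le1,\qquad\sigma/Z^2\le\partial_\phi k\le2/Z,\qquad|\partial_vk|\le4/Z .
\end{equation}
Let $Z_j,k_j$ be the values at $(v_j,\phi_j)$. Call $j$ \emph{central} if $Z_j\le3\sigma$. For central indices, choose independent uniform $\varepsilon_j\in\{-1/\sigma,1/\sigma\}$. For the others, let $\varepsilon_j=0$. Define
\[
h_j=t+\eta k_j+\varepsilon_j,\qquad b_j=|H\theta_j+h_jz_0|,\qquad\theta_j'=\frac{H\theta_j+h_jz_0}{b_j}.
\]
Then $|h_j|\le2$, $|b_j-H|\le2$ and $b_j^2=H^2+2h_j\phi_j+h_j^2$.

Fix $i\ne j$ and put $X=|\delta\theta|^2$ and $D'=\varrho|\delta\theta'|^2$. Let $I=1$ if at least one of $i,j$ is central, and $I=0$ otherwise. Note that $|\delta\phi|\le H\sqrt X$. We will prove
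\begin{equation}\label{eq:edge}
\mathbb E\,e^{-D'}\le w_{ij}+M^{-2}.
\end{equation}
Summing over $i\ne j$ then proves the lemma for some choice of the signs.

[Step 1] \emph{Noncentral indices gain room.} Since $b_j\le H+(h_j\phi_j+2)/H$ and $b_j\le2H$, we have $\rho_jb_j\le(r_j/H)(H^2+h_j\phi_j+2+\gamma_j/4)$. Using \eqref{eq:v}, $t\ge1/2$ and $|\varepsilon_j\phi_j|\le3$, we get
\[
H^2-\rho_jb_j\ge\frac{r_j}H\Big(\frac{\gamma_j}4-\eta k_j\phi_j-5\Big).
\]
Because $\gamma_j\le Z_j\le\sigma+3|v_j|+\gamma_j$,
\[
-k_j\phi_j=\frac{v_j^2-\gamma_j^2}{Z_j}\ge\frac{3|v_j|-\sigma-\gamma_j}9-\gamma_j .
\]
With $\eta\le1/8$, these bounds give
\[
H^2-\rho_jb_j\ge\frac{r_j}H\Big(\frac\eta9(Z_j-2\sigma)-5\Big).
\]
So $\rho_jb_j\le H^2+C\sigma$ always, and $\rho_jb_j\le H^2-c\sigma$ if $j$ is not central. Let $q=\varrho/(b_ib_j)$. Since $\sigma/\log A$ is large and $\sigma\le H$, we have $|q-1|\le C/H$ and
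\begin{equation}\label{eq:q}
qH^2-\rho_i\rho_j=\frac{\varrho H^2-(\rho_ib_i)(\rho_jb_j)}{b_ib_j}\ge
\begin{cases}c\sigma,&I=0,\\-C\sigma,&I=1.\end{cases}
\end{equation}

[Step 2] \emph{The new distances.} Computing $|H\delta\theta+\delta h\,z_0|^2$ in two ways gives
\[
D'=q\big(H^2X+2\delta\phi\,\delta h+(\delta h)^2-(\delta b)^2\big).
\]
By \eqref{eq:k}, both $k$ and $k\phi$ are $C$-Lipschitz. Hence $|\delta(b^2)|\le C(|\delta\phi|+|\delta v|+I)$. Together with $|\delta b|\le4$ and $b_i+b_j\ge H$, this gives
\[
(\delta b)^2\le CX+CI/H^2+C\Psi(\delta v)/H .
\]
Also $2|q-1||\delta\phi\,\delta h|\le C\sqrt X|\delta h|\le CX+(\delta h)^2/4$, and $q\ge3/4$. Now apply \eqref{eq:q}. When $I=0$, the gain $c\sigma X$ absorbs the errors $CX$. In both cases we obtain
\begin{equation}\label{eq:new}
D'\ge\rho_i\rho_jX+2\delta\phi\,\delta h+\tfrac12(\delta h)^2-CI(\sigma X+H^{-2})-C\Psi(\delta v)/H .
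\end{equation}

[Step 3] \emph{The deterministic shift stretches the central region.} We claim that
\begin{equation}\label{eq:stretch}
\delta\phi\,\delta k\ge\frac{I\sigma}{72}\Psi(\delta\phi/\sigma)-9\Psi(\delta v).
\end{equation}
Assume $|\phi_i|\le|\phi_j|$. Move from $(v_i,\phi_i)$ to $(v_i,\phi_j)$ and then to $(v_j,\phi_j)$. Let $k'$ and $k''$ be the increments of $k$ on the two segments, and put $Z_*=Z(v_i,\phi_j)$. On the first segment $Z\le Z_*$, so
\[
p:=k'\,\delta\phi\ge\sigma(\delta\phi)^2/Z_*^2 .
\]
On the second segment $Z\ge|\phi_j|\ge|\delta\phi|/2$, so $|k''\delta\phi|\le8|\delta v|$. If $|\delta v|\le1$, then also $Z\ge Z_*/2$ there, and
\[
|k''\delta\phi|\le8|\delta\phi||\delta v|/Z_*\le p/2+32(\delta v)^2/\sigma .
\]
Thus $\delta\phi\,\delta k\ge p/2-8\Psi(\delta v)$ in all cases. This settles $I=0$.

Suppose that $i$ is central, or that $j$ is central and $|\delta v|\le\sigma$. Then one end of the first segment has $Z\le5\sigma$. So $Z\le6\sigma$ on a subsegment of length $\min\{|\delta\phi|,\sigma\}$, and \eqref{eq:k} gives $p\ge\sigma\Psi(\delta\phi/\sigma)/36$. In the remaining case $j$ is central and $|\delta v|>\sigma$. Then $|\delta\phi|\le4\sigma$, so $\sigma\Psi(\delta\phi/\sigma)/72\le\Psi(\delta v)$. This proves \eqref{eq:stretch}.

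[Step 4] \emph{The random signs pay for the central region.} Combine \eqref{eq:w}, \eqref{eq:new} and \eqref{eq:stretch}. Since $18\eta\le c_1/2$ and $H$ is large,
\begin{equation}\label{eq:combined}
\log\frac{e^{-D'}}{w_{ij}}\le-\frac{c_1}4\Psi(\delta v)-\frac{I\eta\sigma}{36}\Psi(\delta\phi/\sigma)+CI(\sigma X+H^{-2})-2\delta\phi\,\delta\varepsilon-\tfrac12(\delta h)^2 .
\end{equation}
If $I=0$, then $\delta\varepsilon=0$ and \eqref{eq:edge} follows.

If $I=1$, the last two terms sum to at most $-(2\delta\phi+\eta\,\delta k)\delta\varepsilon-(\delta\varepsilon)^2/2$. The variable $\delta\varepsilon$ is symmetric. Its absolute value is at most $2/\sigma$, and is at least $1/\sigma$ with probability at least $1/2$. Also $|2\delta\phi+\eta\,\delta k|\le3|\delta\phi|+|\delta v|$ by \eqref{eq:k}. Conditioning on $|\delta\varepsilon|$, we get
\begin{align*}
\log\mathbb E\,e^{-2\delta\phi\,\delta\varepsilon-(\delta h)^2/2}
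&\le\log\cosh\frac{6|\delta\phi|+2|\delta v|}\sigma+\log\frac{1+e^{-1/(2\sigma^2)}}2\\
&\le C\Psi(\delta\phi/\sigma)+\frac C\sigma\Psi(\delta v)-\frac1{8\sigma^2}.
\end{align*}
For large $A$, the first two terms on the right of \eqref{eq:combined} absorb the two $\Psi$ terms here. If $X\le\sigma^{-4}$, then $C(\sigma X+H^{-2})\le1/(8\sigma^2)$, because $H^2\ge A$. In this case $\mathbb E e^{-D'}\le w_{ij}$.

Finally, suppose that $X>\sigma^{-4}$. Since $|\theta_j'-\theta_j|\le4/H$ and $H^2\ge A\log M$,
\[
D'\ge\tfrac12H^2(\sigma^{-2}-8/H)^2\ge\frac{H^2}{8\sigma^4}\ge2\log M .
\]
So \eqref{eq:edge} holds in this case too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Suppose that a configuration in $\mathcal K$ has $r_0=1$. Apply Lemma~\ref{lem:ring} to the vectors of Lemma~\ref{lem:compress}. This is allowed by \eqref{eq:scales}. Using $\Theta'\ge1$ and then \eqref{eq:lower},
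\[
f(M)\le2(E+1)+2(T-4\log A)+2\log M+4\le F-2\log A+32 .
\]
For large $A$ this contradicts $F\le f(M)+1$. Hence $r_0<1$ throughout $\mathcal K$.

Every configuration attaining $f(M)$ therefore lies in the open set $\mathcal U$, and is a local minimum of $F$. A path with nonincreasing loss could leave $\mathcal U$ only through a point of $\mathcal K$ with $r_0=1$. This proves (i).

On $\mathcal U$, each pair $j\ge1$ has $\ell_j\le2M^{-1/2}<\log2$. So $P_{jj},Q_{jj}>1/2$, and the pair is matched. Pair $0$ is mismatched, because $T>4\ge s_{00}$. This proves (ii).

We have $F\le f(M_*)+1\le C\kappa$ on $\mathcal U$. Thus $s_{0j},s_{j0}\le s_{00}+\ell_0\le C\kappa$ for all $j\ge0$. Equivalently, $|x_0+y_j|^2$ and $|x_j+y_0|^2$ are at most $C\tau\kappa$. The triangle inequality gives $|x_j-x_0|^2\le C\tau\kappa$, and (iii) holds with $u=x_0$.

Also $F\ge\ell_0\ge2T-8\ge2$ on $\mathcal U$. On the other hand, let $x_i=y_i$ run through $N\le2M_*$ points of the separated set used above. This configuration has $F\le2N^2e^{-\beta/(18A^2)}\le1$ for small $c_0$. This proves (iv).
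\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

Here and in the next subsection, let $W=P+Q$ and $G=2\,\mathrm{Id}-W$. As a function of the matrix $S$, the loss $F$ is convex with gradient $-\beta G$. For any matrix $J$,
\begin{equation}\label{eq:G}
\langle G,J\rangle=\sum_{i\ne j}\big[P_{ij}(J_{ii}-J_{ij})+Q_{ij}(J_{jj}-J_{ij})\big].
\end{equation}

\begin{proof}
Put $\Omega=\sum_{i\ne j}W_{ij}=\operatorname{tr}G>0$, and
\[
V_{ij}=1-S_{ij}^2,\qquad\overline V=\frac1\Omega\sum_{i\ne j}W_{ij}V_{ij},\qquad\zeta=\frac{|\bar x|^2+|\bar y|^2}2\ge\frac{\Delta^2}4 .
\]

[Step 1] \emph{The second-order condition.} The Hessian of log-sum-exp is a variance, which is at most the second moment. Along any smooth curve through a local minimum, therefore,
\begin{equation}\label{eq:hess}
\langle G,\ddot S\rangle\le\beta\sum_{a,b}W_{ab}\dot S_{ab}^2 .
\end{equation}
Fix $i$ and a uniformly random unit vector $\xi\perp x_i,y_i$. Move only pair $i$, along the curves $x_i\cos s+\xi\sin s$ and $y_i\cos s+\xi\sin s$. At $s=0$ we have $\dot S_{ii}=0$ and $\ddot S_{ii}=2-2S_{ii}$. For $j\ne i$ we have $\ddot S_{ij}=-S_{ij}$ and $\mathbb E\dot S_{ij}^2\le V_{ij}/(d-2)$, and likewise for the entry $(j,i)$. Averaging \eqref{eq:hess} over $\xi$ and summing over $i$ gives
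\begin{equation}\label{eq:second}
\vartheta\,\big(1-\langle G,S\rangle/\Omega\big)\le\overline V .
\end{equation}

[Step 2] \emph{The average margin.} Define $g_i$ by $e^{-\beta g_i}=\frac1{N-1}\sum_{j\ne i}e^{-\beta(S_{ii}-S_{ij})}$. Nonnegativity of relative entropy and Jensen's inequality give, respectively,
\[
\sum_{j\ne i}P_{ij}(S_{ii}-S_{ij})\le(1-P_{ii})g_i,\qquad g_i\le\frac1{N-1}\sum_{j\ne i}(S_{ii}-S_{ij}).
\]
The weight $1-P_{ii}$ is a fixed decreasing function of $g_i$. By Chebyshev's sum inequality, the average of the $g_i$ with these weights is at most their unweighted average. The latter is at most
\[
\frac1{N(N-1)}\sum_{i,j}(S_{ii}-S_{ij})=\frac1{N-1}\sum_i(x_i-\bar x)\cdot(y_i-\bar y)\le\frac N{N-1}(1-\zeta).
\]
The same holds for columns. By \eqref{eq:G},
\begin{equation}\label{eq:margin}
\langle G,S\rangle/\Omega\le\frac N{N-1}(1-\zeta).
\end{equation}
Since $\overline V\le1$, inequalities \eqref{eq:second} and \eqref{eq:margin} give $\zeta\le1/\vartheta+1/N$. This is the second assertion when $2N\ge d$.

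If $2N<d$, choose a unit vector $\xi$ orthogonal to all the embeddings. Rotate both members of pair $i$ toward $\xi$ at speed $h_i$, where $h$ is a Gaussian vector with $\mathbb Eh_i^2=1$ and $\mathbb Eh_ih_j=-1/(N-1)$ for $i\ne j$. Then $\dot S=0$ and $\ddot S_{ij}=2h_ih_j-(h_i^2+h_j^2)S_{ij}$. Averaging \eqref{eq:hess} gives $\langle G,S\rangle\ge\Omega N/(N-1)$. So $\zeta=0$ by \eqref{eq:margin}.

[Step 3] \emph{Nearly antipodal centers.} Let $\epsilon=2-\Delta$. The right side of \eqref{eq:margin} is at most $2(1-\Delta^2/4)\le2\epsilon$, so $\vartheta(1-2\epsilon)\le\overline V$. The first assertion will follow from $\overline V\le96\epsilon$.

Choose a unit vector $u$ with $u\cdot(\bar x-\bar y)=\Delta$. Put $a_i=|x_i-u|$ and $b_i=|y_i+u|$. The average of $a_i^2+b_i^2$ is $2\epsilon$, so at least half of the pairs have $a_i^2+b_i^2\le4\epsilon$.

Suppose that one such pair $k$ is matched. Then $|x_i+y_k|$ and $|x_k+y_j|$ are at most $|x_k+y_k|\le a_k+b_k$ for all $i,j$. Hence $V_{ij}\le|x_i+y_j|^2\le9(a_k+b_k)^2\le72\epsilon$, as required.

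Otherwise at least half of the pairs are mismatched. Each of them has $P_{ii}\le1/2$ or $Q_{ii}\le1/2$, so $\Omega\ge N/4$. Consider the tangent direction $\dot x_i=-u+(u\cdot x_i)x_i$, $\dot y_j=u-(u\cdot y_j)y_j$. It gives
\[
\dot S_{ij}=(1+S_{ij})\,u\cdot(x_i-y_j),\qquad\dot S_{ii}\le|x_i+y_i|^2\le2(a_i^2+b_i^2).
\]
Writing $u=x_i+(u-x_i)$ shows that $\dot S_{ij}\ge V_{ij}-2a_i\sqrt{V_{ij}}\ge V_{ij}/2-2a_i^2$. Similarly, $\dot S_{ij}\ge V_{ij}/2-2b_j^2$. We use the first bound with $P$ and the second with $Q$. Stationarity says $\langle G,\dot S\rangle=0$, so
\[
8\epsilon N\ge2\sum_i\dot S_{ii}=\sum_{i,j}W_{ij}\dot S_{ij}\ge\tfrac12\Omega\overline V-4\epsilon N .
\]
Thus $\overline V\le24\epsilon N/\Omega\le96\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clean}}

\begin{proof}
Let $g_i=1-S_{ii}=|x_i-y_i|^2/2\in[0,2]$. In the closing direction,
\[
\dot S=(S^{\top}-S)+J,\qquad J_{ij}=(x_i-y_i)\cdot(x_j-y_j)+(g_i+g_j)S_{ij}.
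\]
Since $F$ is convex in $S$ and invariant under transposition, $\langle G,S^\top-S\rangle\ge0$. It suffices to show that $\langle G,J\rangle>0$.

Fix a term $(i,j)$ of \eqref{eq:G} and put $p_i=P_{ij}$, $p_j=Q_{ij}$. Write $\{i,j\}=\{a,b\}$ with $g_a\le g_b$. We have $J_{kk}=2g_k(2-g_k)$ for every $k$. Since $S_{ij}\le1-g_b-\mu$, we also have $J_{ij}\le(g_a+g_b)(2-g_b-\mu)$. Therefore
\begin{align*}
J_{aa}-J_{ij}&\ge(g_a+g_b)\mu+(g_b-g_a)(2g_a+g_b-2),\\
J_{bb}-J_{ij}&\ge(g_a+g_b)\mu+(g_b-g_a)(2-g_b).
\end{align*}
We show that the term is nonnegative, and positive if $g_a+g_b>0$. This suffices, because some $g_i$ is positive.

Under (a), the term is at least $(g_a+g_b)\big[(p_a+p_b)\mu-2(p_a-p_b)_+\big]$. Moreover,
\[
p_a\le e^{\beta(S_{ij}-S_{aa})}\le e^{\beta(S_{ij}-S_{bb})}\le e^{\ell_b}p_b .
\]
So $2(p_a-p_b)/(p_a+p_b)\le2\tanh(\ell_b/2)\le\ell_b<\mu$, and the bracket is positive.

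Under (b), every $g_k$ is at least $2/3$. Both $J_{aa}-J_{ij}$ and $J_{bb}-J_{ij}$ are then positive.

Finally, (c) implies (b). Some pair $k$ has $|x_k-y_k|\ge1.9$, so the angle $\alpha$ between $x_k$ and $-y_k$ satisfies $\cos\alpha\ge0.805$. Since pair $k$ is matched, every $x_i$ is within angle $\alpha$ of $-y_k$, and every $-y_i$ is within angle $\alpha$ of $x_k$. Hence, for every $i$,
\[
S_{ii}\le-\cos3\alpha\le3(0.805)-4(0.805)^3<1/3 .\qedhere
\]
\end{proof}

\end{document}
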